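\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\renewcommand{\arraystretch}{1.3}
\newcommand{\e}{\mathrm{e}}
\newcommand{\W}[1]{\underline{\mathrm{#1}}}

\title{Short Proofs of the Exhaustiveness of a Search for Lyapunov Functions\\ and of Its Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a convex function on $\mathbb{R}^n$ that attains its minimum. Tabei and Tanaka (2025) obtain convergence rates for continuous dynamical systems minimizing $f$ by searching through the Lyapunov candidates generated by certain matrix operations. Their method rests on the theorem that 23660 explicit sequences of operations produce every candidate, which they prove by about sixteen pages of case analysis. We give a short proof. After a change of variables, the six interacting operations merely overwrite one of four variables, and the theorem can be read off from a small table. The proof also lowers the number of sequences to 1540, and to 210 for the systems they study. In addition, we derive their nine convergence rates directly. For their principal new rate, one chain of inequalities gives twice their exponent, which is optimal.
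\end{abstract}

\section{Introduction}

Our setting is the problem
\[
\min_{x\in\mathbb{R}^n} f(x),
\]
for a convex function $f$ with a minimizer $x_*$ and minimum $f_*$. Many algorithms for it are modeled by an ordinary differential equation (ODE) of the form
\begin{equation}\label{ode}
c_0(t)\ddot x+c_1(t)\dot x+c_2(t)\nabla^2f(x)\dot x+\nabla f(x)=0 .
\end{equation}

\subsection{Search for Lyapunov Functions}

A non-increasing function $\mathcal{E}(t)\ge \e^{\gamma(t)}(f(x(t))-f_*)$ certifies the rate $\mathrm{O}(\e^{-\gamma(t)})$. Suh, Roh, and Ryu (2022)~\cite{SRR} constructed such Lyapunov functions through integration by parts, and Kamijima et al.\ (2024)~\cite{K} extended the construction to systems containing the Hessian. The outcome depends on which terms are integrated, and in which order.

Tabei and Tanaka (2025)~\cite{TT} encoded these choices as operations on pairs of matrices. The operations do not all commute and may be repeated indefinitely. The theorem underlying their method, \cite[Theorem 19]{TT}, says that an explicit finite list of sequences is nevertheless exhaustive. Its proof, the only one known to us, tabulates products of two and three operations and then passes through twelve lemmas and three reduction theorems \cite[Appendix B]{TT}. Searching the list gives nine convergence rates \cite[Theorems 6--14]{TT}, among which the authors single out Theorem 7. Their subsequent paper~\cite{TT2} improves Theorems 12 and 14.

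\subsection{Motivation and Research Objective}

Our objectives are
\begin{enumerate}
\item to prove the exhaustiveness theorem without working out the relations among the operations, and
\item to prove the convergence rates without the search.
\end{enumerate}
The first is the main contribution. Each operation cancels one matrix entry by adding an increment of a fixed type. We record the \emph{total} of each type added so far. In these coordinates an operation overwrites one total, as in Gauss--Seidel relaxation, and only a few values can ever be written. For the second objective we use standard tools, which are credited where they appear. No result of \cite{TT} or \cite{TT2} is used in any proof. Table~\ref{tab:summary} compares the conclusions.

\begin{table}[ht]
\centering
\caption{Results of \cite{TT} and their counterparts here.}\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
In \cite{TT} & Here & Remark\\ \hline
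Theorem 19 & Theorem~\ref{main} & $77$ of its $13\cdot7\cdot13$ sequences suffice; this is sharp\\ \hline
Bound of $23660$ & Corollaries~\ref{all} and~\ref{forode} & Lowered to $1540$, and to $210$ for \eqref{ode}\\ \hline
Theorems 7, 8 & Theorem~\ref{first} & Exponent of Theorem 7 doubled; this is sharp\\ \hline
Theorems 6, 10 & Theorems~\ref{newton} and~\ref{hess} & Same rates\\ \hline
Theorems 9, 11--14 & Theorem~\ref{inertial} & Includes the improvements in \cite{TT2}\\ \hline
\end{tabular}
\end{table}

\subsection{Organization of the Paper}

Section~\ref{sec:review} defines the operations. Section~\ref{sec:proof} proves the exhaustiveness theorem. Section~\ref{sec:rates}, which is independent of those two sections, treats the convergence rates. Section~\ref{sec:concl} concludes.

\section{Construction of Lyapunov Functions by Tabei and Tanaka (2025)}\label{sec:review}

\subsection{Matrix Pairs}

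Put $(v_1,\dots,v_5)=(x-x_*,\nabla f,\dot x,\nabla^2f\dot x,\ddot x)$. A \emph{pair} $Z=(P,Q)$ consists of symmetric matrices of sizes $3$ and $5$ whose entries are functions of $t$. In the search it stands for the identity
\[
\frac{\mathrm{d}}{\mathrm{d}t}\Bigl[\e^{\gamma}\Bigl(f-f_*+\sum_{i,j}P_{ij}\langle v_i,v_j\rangle\Bigr)\Bigr]
=-\e^{\gamma}\sum_{i,j}Q_{ij}\langle v_i,v_j\rangle ,
\]
which provides a Lyapunov function when $P$ and $Q$ are positive semi-definite. Two auxiliary functions $\lambda(t)$ and $\theta(t)$ are chosen so that
\[
\langle v_1,v_2\rangle-(f-f_*)=\tfrac{\lambda}{2}\|v_1\|^2,\qquad \langle v_3,v_4\rangle=\theta\|v_3\|^2 .
\]
For the system \eqref{ode}, a preliminary step (Operation A1, performed exactly once) gives the \emph{starting pair}, defined by $P=0$ and the quadratic form
\begin{equation}\label{start}
\sum_{i,j}Q_{ij}\langle v_i,v_j\rangle
=\langle c_0v_5+c_1v_3+c_2v_4,\ v_3+\dot\gamma v_1\rangle+\tfrac{\lambda\dot\gamma}{2}\|v_1\|^2 .
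\end{equation}

\subsection{Operations on the Pairs}

Let $g(s)=\dot\gamma s+\dot s$. Each remaining operation reads the current value $s$ of one entry of $Q$, its \emph{pivot}, and adds an increment $\Delta_i(s)$ to the pair. Table~\ref{tab:ops} restates the definitions of \cite[Appendix A]{TT} in this form. We take $\gamma$ and the off-diagonal entries to be smooth; diagonal entries are never differentiated. Since $g$ is additive, so is every increment:
\begin{equation}\label{add}
\Delta_i(s)+\Delta_i(s')=\Delta_i(s+s').
\end{equation}

\begin{table}[ht]
\centering
\caption{The operations. Transposed entries change in the same way, and all others are unchanged.}\label{tab:ops}
\begin{tabular}{|l|c|l|l|}
\hline
Operation (pivot $s$) & Increment & Added to $P$ & Added to $Q$\\ \hline
B1 ($Q_{35}$) & $\Delta_1(s)$ & $P_{33}:s$ & $Q_{35}:-s,\quad Q_{33}:-g(s)$\\
B2 ($Q_{15}$) & $\Delta_2(s)$ & $P_{13}:s$ & $Q_{15}:-s,\quad Q_{13}:-g(s),\quad Q_{33}:-2s$\\
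B3 ($Q_{13}$) & $\Delta_3(s)$ & $P_{11}:s$ & $Q_{13}:-s,\quad Q_{11}:-g(s)$\\
C1 ($Q_{24}$) & $\Delta_4(s)$ & $P_{22}:s$ & $Q_{24}:-s,\quad Q_{22}:-g(s)$\\ \hline
D1 ($Q_{34}$), D2 ($Q_{25}$) & $\Delta_5(s)$ & $P_{23}:s$ & $Q_{34}:-s,\quad Q_{25}:-s,\quad Q_{23}:-g(s)$\\
D3 ($Q_{23}$), D4 ($Q_{14}$) & $\Delta_6(s)$ & $P_{12}:s$ & $Q_{23}:-s,\quad Q_{14}:-s,\quad Q_{12}:-g(s)$\\
E1 ($Q_{14}$) & $\Delta_7(s)$ & $P_{11}:\lambda s$ & $Q_{14}:-s,\quad Q_{11}:-\lambda g(s)$\\
F1 ($Q_{34}$) & $\Delta_8(s)$ & none & $Q_{34}:-s,\quad Q_{33}:2\theta s$\\ \hline
\end{tabular}
\end{table}

\section{Combinations of the Operations}\label{sec:proof}

We abbreviate D1, D2, D3, D4, E1, F1 to the letters $1,2,3,4,\mathrm{E},\mathrm{F}$. A \emph{word} is a finite sequence of these letters, executed from left to right, and $\mathrm{I}$ is the empty word.

\subsection{Change of Variables}

Fix an arbitrary pair $Z=(P,Q)$. In terms of its entries, put
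\[
a=Q_{34},\qquad b=Q_{25},\qquad d=Q_{14},\qquad h_s=Q_{23}-g(s).
\]
To a \emph{state} $(u,\bar u;w,\bar w)$ we associate the pair
\begin{equation}\label{param}
Z+\Delta_5(u)+\Delta_8(a-\bar u)+\Delta_6(w)+\Delta_7(d-\bar w).
\end{equation}
Thus $Z$ itself corresponds to the initial state $(0,a;0,d)$.

\begin{lem}[Operations as assignments]\label{assign}
On pairs of the form \eqref{param}, the six operations act by
\begin{equation}\label{rules}
\begin{aligned}
1&:\ u\leftarrow\bar u, &\qquad \mathrm{F}&:\ \bar u\leftarrow u, &\qquad 2&:\ u\leftarrow b,\\
4&:\ w\leftarrow\bar w, & \mathrm{E}&:\ \bar w\leftarrow w, & 3&:\ w\leftarrow h_u .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
By Table~\ref{tab:ops}, the $(3,4)$, $(2,5)$, $(2,3)$, and $(1,4)$ entries of the second matrix in \eqref{param} are, respectively,
\[
\bar u-u,\qquad b-u,\qquad h_u-w,\qquad \bar w-w .
\]
By \eqref{add}, an operation adds its pivot to the argument of its own increment in \eqref{param}. So $1$ and $2$ change $u$ to $\bar u$ and to $b$, while $3$ and $4$ change $w$ to $h_u$ and to $\bar w$. Likewise, F changes $a-\bar u$ to $a-u$, and E changes $d-\bar w$ to $d-w$.
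\end{proof}

Finiteness is now evident, since we always have
\[
u,\bar u\in\{0,a,b\},\qquad w,\bar w\in\{0,d,h_0,h_a,h_b\}.
\]
To obtain the precise list, we run \eqref{rules} with the members of each set regarded as distinct formal symbols. Two words that lead from the initial state to the same formal state then have the same effect on every pair $Z$.

\begin{lem}[Restrictions on the final state]\label{restrict}
After any word, the following hold.
\begin{enumerate}
\item[(i)] The value of $(w,\bar w)$ is one of
\[
(0,d),\quad(d,d),\quad(0,0),\quad(h_\eta,d),\quad(h_\eta,0),\quad(h_\eta,h_\xi),
\]
where $u$ held the value $\eta$ at some moment, and held $\xi$ at that moment or earlier.
\item[(ii)] If $\bar u=a$, then $u$ never returned to $0$ after leaving it. If $\bar u=0$, then $u$ never held $a$. If $\bar u=b$, then $u=b$, and $u$ never held $0$ after holding $a$.
\end{enumerate}
\end{lem}

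\begin{proof}
Assertion (i) holds initially and is preserved by each rule in \eqref{rules}.

For (ii), consider the first letter equal to $1$ or F. Before it, $\bar u=a$, and $u$ can only move from $0$ to $b$. This settles the case in which there is no such letter. The symbols $0$ and $a$ can be written into $u$ or $\bar u$ only by copying from the other variable, so there are two alternatives.
\begin{itemize}
\item The letter is $1$. It gives $(u,\bar u)=(a,a)$, and neither variable holds $0$ again.
\item The letter is F. It gives $(0,0)$ or $(b,b)$, and neither variable holds $a$ again. In particular, $u$ never holds $a$.
\end{itemize}
A final value $\bar u=a$ forces the first alternative, and $\bar u=0$ forces the second. In neither does $u$ hold $0$ after $a$. Finally, $\bar u$ becomes $b$ only by copying $u=b$, and no rule changes $(u,\bar u)=(b,b)$.
\end{proof}

\subsection{Combinations of Groups D, E, and F}

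The two lists in \cite[Theorem 19]{TT} are
\begin{align*}
\mathcal{D}&=\{\mathrm{I},\ 1,\ 2,\ 3,\ 4,\ 13,\ 14,\ 23,\ 24,\ 31,\ 32,\ 132,\ 231\},\\
\mathcal{W}&=\{\mathrm{I},\ \mathrm{E},\ \mathrm{F},\ \mathrm{EF},\ \mathrm{E32F},\ \mathrm{F23E},\ \mathrm{F231E32F}\}.
\end{align*}
We write $\mathcal{DWD}$ for the set of concatenations of a word of $\mathcal{D}$, a word of $\mathcal{W}$, and a word of $\mathcal{D}$.

\begin{thm}[Exhaustiveness]\label{main}
For every pair $Z$, the pairs obtained from $Z$ by arbitrary words are exactly those obtained by the words of $\mathcal{DWD}$. Moreover, $77$ of these words, chosen independently of $Z$, suffice.
\end{thm}

\begin{proof}
We exhibit a word of $\mathcal{DWD}$ for each state allowed by Lemma~\ref{restrict}. Within a word, let $[s]$ mean the empty word if the current value of $u$ is $s$. Otherwise let it mean $2$ if $s=b$, and $1$ if $s\ne b$. Then $[s]$ sets $u$ to $s$ and changes nothing else, provided that
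\begin{equation}\label{proviso}
s\text{ is }b\text{, or is the current value of }u\text{ or of }\bar u .
\end{equation}
For a target state $(u,\bar u;w,\bar w)$, take the following word, in which $[u]$ refers to the target value.
\[
\begin{array}{|c|l|l|l|}
\hline
(w,\bar w) & \bar u=a & \bar u=0 & \bar u=u=b\\ \hline
(0,d) & [u] & \W{F}\,[u] & 2\,\W{F}\\
(d,d) & [u]4 & \W{F}\,[u]4 & 2\,\W{F}\,4\\
(0,0) & \W{E}\,[u] & \W{EF}\,[u] & 2\,\W{EF}\\
(h_\eta,d) & [\eta]3[u] & \W{F}\,[\eta]3[u] & [\eta]3[b]\,\W{F}\\
(h_\eta,0) & \W{E}\,[\eta]3[u] & \W{EF}\,[\eta]3[u] & [\eta]\,\W{E32F}\\ \hline
(h_\eta,h_\xi) & [\xi]3\,\W{E}\,[\eta]3[u]
 & 3\,\W{EF}\,[\eta]3[u]\ \text{ if }\xi=0
 & [\xi]3[\eta]\,\W{E32F}\ \text{ if }(\xi,\eta)\ne(b,0)\\
 & & \W{F23E}\,[\eta]3[u]\ \text{ if }\xi=b
 & \W{F231E32F}\ \text{ if }(\xi,\eta)=(b,0)\\ \hline
\end{array}
\]
Every bracket satisfies \eqref{proviso}. In the column $\bar u=0$, the brackets are executed while $\bar u=0$, and by Lemma~\ref{restrict} they request only $0$ or $b$. In the other two columns they are executed while $\bar u=a$, so $a$ and $b$ are available. There, by Lemma~\ref{restrict} and the separate treatment of $(\xi,\eta)=(b,0)$, requests for $0$ precede all other requests. They therefore occur while $u$ is still $0$.

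By \eqref{rules}, each word thus reaches its target. For example, the longest underlined word gives
\[
(0,a;0,d)\xrightarrow{\ \mathrm{F23}\ }(b,0;h_b,d)
\xrightarrow{\ \mathrm{1E3}\ }(0,0;h_0,h_b)
\xrightarrow{\ \mathrm{2F}\ }(b,b;h_0,h_b).
\]

The underlined factors belong to $\mathcal{W}$. Every remaining factor has the form $[s]$, $[s]4$, or $[s]3[s']$. These belong to $\mathcal{D}$: the words $131$ and $232$ do not arise, because their last letter would leave $u$ unchanged. This proves the first assertion.

In the column $\bar u=a$, there are $3$, $7$, and $15$ choices of $u$, $(\eta,u)$, and $(\xi,\eta,u)$ with all zeros first. The corresponding numbers are $2,4,8$ for $\bar u=0$ and $1,3,8$ for $\bar u=b$. Hence the number of words is
\[
3(3+2+1)+2(7+4+3)+(15+8+8)=77.\qedhere
\]
\end{proof}

The first assertion is \cite[Theorem 19]{TT}. The number $77$ cannot be lowered in general. Indeed, the pair \eqref{param} determines its state through the entries $P_{23},Q_{34},P_{12},Q_{14}$. So the $77$ results are distinct whenever $0,a,b$ are distinct and $0,d,h_0,h_a,h_b$ are distinct. This happens, for instance, for $\gamma=t$ and $(a,b,Q_{23},d)=(1,2,3,4)$.

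\subsection{All Combinations}

Let $\mathcal{B}$ be the set of $20$ concatenations
\[
\{\mathrm{I},\mathrm{B1}\}\ \{\mathrm{I},\ \mathrm{B2},\ \mathrm{B3},\ \mathrm{B3\,B2},\ \mathrm{B2\,B3}\}\ \{\mathrm{I},\mathrm{C1}\}.
\]
The search in \cite{TT} runs over the $20\cdot13\cdot7\cdot13=23660$ combinations in $\mathcal{BDWD}$.

\begin{cor}[Exhaustiveness of the full search]\label{all}
Every sequence of operations from Table~\ref{tab:ops} has the same effect as one of $20\cdot77=1540$ fixed members of $\mathcal{BDWD}$.
\end{cor}

\begin{proof}
The operations B1, B2, B3, C1 do not change the pivots of the other six, and conversely. Hence they commute with those six and may be performed first. As in Lemma~\ref{assign}, they act on $Z+\sum_{i=1}^4\Delta_i(s_i)$ by
\[
s_1\leftarrow Q_{35},\qquad s_2\leftarrow Q_{15},\qquad s_3\leftarrow Q_{13}-g(s_2),\qquad s_4\leftarrow Q_{24},
\]
where the entries are those of $Z$. Starting from zero, each of $s_1,s_4$ has two possible values, and $(s_2,s_3)$ is one of
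\[
(0,0),\quad(Q_{15},0),\quad(0,Q_{13}),\quad(Q_{15},Q_{13}),\quad(Q_{15},Q_{13}-g(Q_{15})).
\]
These are the outcomes of $\mathcal{B}$. Now apply Theorem~\ref{main}.
\end{proof}

\begin{cor}[Number of candidates for a dynamical system]\label{forode}
The starting pair of \eqref{ode} generates at most $210$ pairs. The bound is $42$ if $c_0=0$, $21$ if $c_0=c_1=0$, and $10$ if $c_2=0$.
\end{cor}

\begin{proof}
In \eqref{start} we have $Q_{23}=Q_{24}=Q_{25}=0$. So C1 does nothing, and $b=h_0=h_b=0$. By Lemma~\ref{restrict}, $(u,\bar u)$ is $(0,a)$, $(a,a)$, or $(0,0)$, and $(w,\bar w)$ is $(d,d)$ or lies in $\{0,h_a\}\times\{0,d,h_a\}$. This leaves at most $10\cdot21$ pairs. If $c_0=0$, then $Q_{15}=Q_{35}=0$, and the factor $10$ becomes $2$. If also $c_1=0$, then $Q_{13}=0$, and it becomes $1$. If $c_2=0$, then $a=d=0$, and the factor $21$ becomes $1$.
\end{proof}

These four bounds equal the numbers of distinct pairs found by computer in \cite[Section 5]{TT}.

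\section{Convergence Rates}\label{sec:rates}

\subsection{Mathematical Preliminaries}

We assume that $f$ is continuously differentiable, and twice differentiable when its Hessian occurs. Along a solution $x(t)$, write $\Phi=f(x)-f_*$ and $z=x-x_*$. Recall that $\mu$-strong convexity means
\[
f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac{\mu}{2}\|y'-y\|^2\qquad(y,y'\in\mathbb{R}^n),
\]
and that the case $\mu=0$ is convexity. It implies
\begin{equation}\label{sc}
\tfrac{\mu}{2}\|z\|^2\le\Phi\le\langle\nabla f,z\rangle-\tfrac{\mu}{2}\|z\|^2,
\qquad 2\mu\Phi\le\|\nabla f\|^2 .
\end{equation}
The first two inequalities are the definition applied to $x$ and $x_*$. The third follows from the second by completing the square. If $f$ is also $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz, then $\mu I_n\preceq\nabla^2f\preceq LI_n$.

\subsection{Continuous Dynamical System $\dot x-\frac1L\nabla^2f\dot x+\nabla f=0$}

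\begin{thm}[Optimal convergence rate]\label{first}
Let $f$ be $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. Every solution of $\dot x-\frac1L\nabla^2f\dot x+\nabla f=0$ satisfies
\[
\Phi(t)\le\Phi(0)\exp\Bigl(-\frac{2\mu}{1-\mu/L}\,t\Bigr)\qquad(t\ge0),
\]
with equality for $f(x)=\frac{\mu}{2}\|x\|^2$. For $\dot x+\nabla f=0$, strong convexity alone gives $\Phi(t)\le\Phi(0)\e^{-2\mu t}$.
\end{thm}

\begin{proof}
Put $A=I_n-\frac1L\nabla^2f$ and $M=1-\mu/L$, so that $\nabla f=-A\dot x$. The symmetric matrix $A$ has its eigenvalues in $[0,M]$, so $A^2\preceq MA$. Therefore
\[
2\mu\Phi\le\|\nabla f\|^2=\|A\dot x\|^2\le M\langle A\dot x,\dot x\rangle=-M\dot\Phi ,
\]
and $\e^{2\mu t/M}\Phi$ is non-increasing. For $f=\frac{\mu}{2}\|x\|^2$, both inequalities are equalities. For the gradient flow, take $A=I_n$ and $M=1$.
\end{proof}

This is Polyak's argument~\cite{P}, whose use for preconditioned flows is standard; see Chewi et al.\ (2020)~\cite[Section 3.1]{C}. In the form above it allows $A$ to be singular. The exponent is twice that of \cite[Theorem 7]{TT}. It exceeds the exponent $2\mu$ of the gradient flow for all $0<\mu<L$, whereas the one in \cite{TT} does so only for $\mu/L>1/2$.

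\subsection{Continuous Dynamical System $\nabla^2f\dot x+\nabla f=0$}

\begin{thm}[Convergence rate of the Newton flow]\label{newton}
For convex $f$, every solution with $x(0)=x_0$ satisfies $\Phi(t)\le\e^{-t}\langle\nabla f(x_0),x_0-x_*\rangle$.
\end{thm}

\begin{proof}
The equation says $\frac{\mathrm{d}}{\mathrm{d}t}\nabla f=-\nabla f$, so $\nabla f(x)=\e^{-t}\nabla f(x_0)$. Monotonicity of $\nabla f$ then gives $\langle\nabla f(x_0),x-x_0\rangle\le0$. Hence
$\Phi\le\e^{-t}\langle\nabla f(x_0),x-x_*\rangle\le\e^{-t}\langle\nabla f(x_0),x_0-x_*\rangle$.
\end{proof}

The exponential decay of the gradient along this flow is classical, and the rate appears in \cite{K}.

\subsection{Continuous Dynamical System $\ddot x+\sqrt\mu\,\dot x+\frac1{\sqrt\mu}\nabla^2f\dot x+\nabla f=0$}

\begin{thm}[Convergence rate with Hessian damping]\label{hess}
If $f$ is $\mu$-strongly convex with $\mu>0$, every solution satisfies $\Phi(t)=\mathrm{O}(\e^{-\sqrt\mu t})$.
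\end{thm}

\begin{proof}
Put $k=\sqrt\mu$ and $y=\dot x+\nabla f/k$. The equation says $\dot y=-ky$. For $V=\Phi+\frac12\|y\|^2$, Young's inequality and \eqref{sc} give
\[
\dot V=\langle\nabla f,y\rangle-\tfrac1k\|\nabla f\|^2-k\|y\|^2
\le-\tfrac1{2k}\|\nabla f\|^2-\tfrac k2\|y\|^2\le-kV.\qedhere
\]
\end{proof}

Energies of this type go back to Alvarez et al.\ (2002)~\cite{AABR}; see also Wang and Peypouquet (2025)~\cite[Theorem 6]{WP}. For nearby coefficients, Apidopoulos, Mavrogeorgou, and Tsironis (2025)~\cite{AMT} obtain exponents arbitrarily close to $2\sqrt\mu$.

\subsection{Continuous Dynamical System $\ddot x+\rho(t)\dot x+\nabla f=0$}

The five remaining rates follow from one computation.

\begin{thm}[Convergence rate with viscous damping]\label{inertial}
Let $f$ be $\mu$-strongly convex with $\mu\ge0$. Let $\rho$ and $k\ge0$ be smooth functions on an interval $J$, and put $m=k\rho-k^2-\dot k$. Suppose that on $J$
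\begin{equation}\label{cond}
3k\le2\rho,\qquad \dot m+km\le\mu k,\qquad m\ge k^2-\tfrac{\mu}{2}.
\end{equation}
Then, along every solution, $V=\Phi+\frac12\|\dot x\|^2+k\langle z,\dot x\rangle+\frac m2\|z\|^2$ satisfies
\[
\tfrac12\Phi(t)\le V(t)\le V(t_0)\exp\Bigl(-\int_{t_0}^tk(s)\,\mathrm{d}s\Bigr)\qquad(t_0\le t\text{ in }J).
\]
If $m\ge k^2$, the factor $\frac12$ on the left may be omitted.
\end{thm}

\begin{proof}
The ODE and the definition of $m$ give
\[
\dot V=(k-\rho)\|\dot x\|^2-k^2\langle z,\dot x\rangle-k\langle\nabla f,z\rangle+\tfrac{\dot m}{2}\|z\|^2 .
\]
Adding $kV$ and using \eqref{sc} and \eqref{cond}, we obtain
\[
\dot V+kV\le\bigl(\tfrac32k-\rho\bigr)\|\dot x\|^2+\tfrac12(\dot m+km-\mu k)\|z\|^2\le0,
\]
which yields the upper bound. Both lower bounds follow from
\[
V=\Phi+\tfrac12\|\dot x+kz\|^2+\tfrac12(m-k^2)\|z\|^2\ge\Phi-\tfrac{\mu}{4}\|z\|^2\ge\tfrac12\Phi.\qedhere
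\]
\end{proof}

We recover the results of \cite{TT} as follows, with $\mu>0$ except in the second item.
\begin{itemize}
\item \emph{Theorem 9.} For $\rho=2\sqrt\mu$, take $k=\sqrt\mu$. Then $m=k^2=\mu$, so \eqref{cond} holds and $\Phi=\mathrm{O}(\e^{-\sqrt\mu t})$.

\item \emph{Theorem 11.} For $\rho=3/t$ and $\mu=0$, take $k=2/t$. Then $m=k^2$ and $\dot m+km=0$, so $\Phi=\mathrm{O}(t^{-2})$.

\item \emph{Theorem 13.} Let $k>0$ be constant, $K=k^2+\mu$, and $\rho=4K/(k^2t)$. For $0<t\le2K/k^3$ we have $\rho\ge2k$ and $m=k\rho-k^2\ge k^2$, and
\[
\mu k-km-\dot m=\frac{K(kt-2)^2}{kt^2}\ge0 .
\]
Thus $\e^{kt}V$ is non-increasing and dominates $\e^{kt}\Phi$ on this interval. This is the meaning of the finite-time rate $\mathrm{O}(\e^{-kt})$ in \cite{TT}.

\item \emph{Theorems 12 and 14.} For $\rho=rt^{-\alpha}$ with $r>0$ and $0<\alpha\le1$, take $k=\frac23\rho$. Both $k$ and $m=\frac12k^2+\alpha k/t$ decrease to $0$, so \eqref{cond} holds for large $t$. Hence
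\[
\Phi=\mathrm{O}\bigl(t^{-2r/3}\bigr)\quad(\alpha=1),\qquad
\Phi=\mathrm{O}\Bigl(\e^{-\frac23\frac{r}{1-\alpha}t^{1-\alpha}}\Bigr)\quad(\alpha<1).
\]
The first bound implies the rate $\mathrm{O}(t^{-(r+1)/2})$ stated in \cite{TT} for $r>3$. The second implies the rate stated there with $\frac23-\epsilon$ in place of $\frac23$.
\end{itemize}

The function $V$ is not new. It corresponds to a candidate of \cite{TT}, and in the first two items it is the energy of Wilson, Recht, and Jordan (2021)~\cite{WRJ} and of Su, Boyd, and Cand\`es (2016)~\cite{SBC}, respectively. The rate $t^{-2r/3}$ for $r\ge3$ is also in \cite{SBC}, and rates exponential in $\int\rho$ were studied by Attouch and Cabot (2017)~\cite{AC}. Tabei and Tanaka (2026)~\cite{TT2} proved both bounds of the last item with this same $V$, following an idea of Aujol, Dossal, and Rondepierre (2023)~\cite{ADR}. They control the negative multiple of $\|z\|^2$ by a further integration along the trajectory \cite[Lemmas 4 and 7]{TT2}. The pointwise bound $V\ge\frac12\Phi$ makes that step unnecessary.

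\section{Conclusion}\label{sec:concl}

The search of Tabei and Tanaka is finite because, in the coordinates \eqref{param}, its operations only write values from a short list. This observation proves their exhaustiveness theorem, gives the sharp number of words in it, and accounts for the numbers of candidates observed by computer. Their nine rates also have direct proofs.

Theorem~\ref{first} shows that a search can exhaust these operations and still miss the optimal exponent by a factor of two. Its proof uses the inequality $A^2\preceq MA$, which is quadratic in the Hessian and corresponds to no operation in Table~\ref{tab:ops}. Adding such inequalities to the search is a natural direction for further work.

\begin{thebibliography}{99}

\bibitem{AABR} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.}, 81:747--779, 2002.

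\bibitem{AMT} V.~Apidopoulos, V.~Mavrogeorgou, and T.~G. Tsironis. Heavy-ball dynamics with Hessian-driven damping for non-convex optimization under the {\L}ojasiewicz condition. arXiv:2506.11705, 2025.

\bibitem{AC} H.~Attouch and A.~Cabot. Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity. \emph{J. Differential Equations}, 263:5412--5458, 2017.

\bibitem{ADR} J.-F. Aujol, Ch.~Dossal, and A.~Rondepierre. Convergence rates of the heavy-ball method under the {\L}ojasiewicz property. \emph{Math. Program.}, 198:195--254, 2023.

\bibitem{C} S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, P.~Rigollet, and A.~J. Stromme. Exponential ergodicity of mirror-Langevin diffusions. arXiv:2005.09669, 2020.

\bibitem{K} T.~Kamijima, S.~Sato, K.~Ushiyama, T.~Matsuo, and K.~Tanaka. Analysis of continuous dynamical system models with Hessians derived from optimization methods. \emph{JSIAM Letters}, 16, 2024.

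\bibitem{P} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3:864--878, 1963.

\bibitem{SBC} W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17:1--43, 2016.

\bibitem{SRR} J.~J. Suh, G.~Roh, and E.~K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. \emph{Proc. Mach. Learn. Res.}, 162:20640--20667, 2022.

\bibitem{TT} A.~Tabei and K.~Tanaka. Computer-assisted search for differential equations corresponding to optimization methods and their convergence rates. arXiv:2512.09712v1, 2025.

\bibitem{TT2} A.~Tabei and K.~Tanaka. Convergence analysis of dynamical systems for optimization by an improved Lyapunov framework. arXiv:2603.29330, 2026.

\bibitem{WP} Z.~Wang and J.~Peypouquet. A unified analysis on the speedup of accelerated gradient methods: an inertial dynamics approach. arXiv:2502.16953, 2025.

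\bibitem{WRJ} A.~C. Wilson, B.~Recht, and M.~I. Jordan. A Lyapunov analysis of accelerated methods in optimization. \emph{J. Mach. Learn. Res.}, 22:1--34, 2021.

\end{thebibliography}

\end{document}
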